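\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iopt}{\bar I_{\mathrm{opt}}}
\newcommand{\Iag}{\bar I_{\mathrm{ag}}}
\newcommand{\copt}{\bar c_{\mathrm{opt}}}

\begin{document}
\title{Fresh Information from Samples and Silence:\\ Optimal Signal-Aware Sampling through Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples of a Markov source are sent through a queue with i.i.d.\ service times of finite mean and instantaneous acknowledgements. Sun and Cyr maximized the time-average mutual information between the current source value and the received data over policies that do not look at the source. We optimize over all causal policies, and count the information carried by the sampling times and by silence. The source is a finite irreducible aperiodic chain or a stable scalar Gaussian Markov process. The objective may include any non-decreasing age penalty, provided that zero-wait sampling has finite cost and beats never sampling again. We prove that it is optimal to sample once the server is idle and an index crosses a threshold, and that this threshold equals the optimal value. In general the index is given through a fixed-point equation. For the binary symmetric source and no age penalty, sampling upon a change is exactly optimal if the service time is constant, or if it is bounded and the source is slow enough; it is not optimal for heavy-tailed service times. For a fixed Gaussian source, looking at the source multiplies the optimal mutual information by a factor of order $\ln m$ as the mean service time $m$ grows. For constant service times the factor is $(2+o(1))\ln m$.
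\end{abstract}

\section{Introduction}
A remote monitor always acts on data that describe the past. The \emph{age of information} $\Delta_n$ \cite{Kaul} records how old the newest delivered sample is at time $n$, but not how much that sample still says about the source $X_n$. Sun and Cyr \cite{SC18} therefore measured freshness by the mutual information $I(X_n;\bm W_n)$ between $X_n$ and the received data $\bm W_n$. Extending \cite{UW}, they showed that a threshold policy minimizes the average of any non-decreasing age penalty, and deduced a threshold policy for the mutual information.

That deduction requires \emph{signal-agnostic} sampling, in which the sampling times are independent of the source. A sensor that watches the source can do more. It can keep the server free for surprising values, and its silence then tells the receiver that nothing surprising has happened. With random service times this message is ambiguous, since a sample may be on its way. The mutual information is no longer a function of the age, and how to sample in this case was left as an open direction in \cite[Sec.~III-B]{SC19}.

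We address this question for finite irreducible aperiodic chains and stable scalar Gaussian Markov sources. Our contributions are the following.
\begin{itemize}
\item We minimize the average of $\E[p(\Delta_n)]-I(X_n;\bm W_n)$ over \emph{all} causal policies, for any non-decreasing $p$, under the non-degeneracy condition \eqref{eq:A}. An index policy is optimal, and its threshold is the optimal value (Theorem~\ref{thm1}). A one-state source gives the policy of \cite[Theorem~1]{SC18}.
\item For $p=0$ we obtain the signal-aware counterpart of \cite[Theorem~2]{SC18}. For the Gaussian and binary symmetric sources, the policy compares the prediction error with a time-varying threshold (Theorem~\ref{thm2}).
\item For the binary symmetric source we find the optimal policy and mutual information explicitly in two cases: constant service times, and bounded service times with a slow enough source. The same policy is not optimal for heavy-tailed service times (Theorem~\ref{thm3}).
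\item For a fixed Gaussian source we find the sharp asymptotics of the optimal mutual information as the mean service time $m$ grows. It exceeds the optimum of \cite{SC18} by a factor $\Theta(\ln m)$ (Theorem~\ref{thm4}).
\end{itemize}

\subsection{Relationship with Previous Work}
Our starting point is \cite{SC18,SC19}. Other studies relate to ours as follows.
\begin{itemize}
\item The age-penalty theorem has been extended to rate constraints \cite{SC19}, non-monotonic penalties \cite{SS}, unreliable channels with two-way delay \cite{Pan}, and preemption \cite{Li}. Chen, Li and Wu \cite{CLW} minimize the conditional entropy of a binary source under random delay, with decisions based on the delivered samples. In none of these does the sampler see the current source value. Our index is of Gittins type, as is the one in \cite{SS}.
\item Signal-aware sampling through a queue was solved for the mean-square error in \cite{SPU,OS}, with an estimator that disregards silence. For mutual information, the receiver's whole posterior distribution matters, and it changes with the policy.
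\item Joint designs of sampler and estimator are known for channels without delay \cite{HMY,LM} and with a fixed delay \cite{Sol}. Our rearrangement step adapts the majorization method of \cite{HMY,LM}, whose use for queues was suggested in \cite{OS}. Freezing the receiver's rule while optimizing the sampler is also a familiar device \cite{HMY,Talli}.
\item The entropy achieved by sampling upon a change was analyzed for random access channels in \cite{CML}. We determine cases in which this policy is globally optimal for a queue. That timing can carry information through a queue goes back to \cite{AV}.
\end{itemize}

\section{System Model}
Time is slotted, $n=0,1,\ldots$, and logarithms are natural. The source is a stationary Markov chain with transition density $P$ and marginal density $\mu$. It is either a \emph{finite source}, meaning an irreducible aperiodic chain on a finite set, or the \emph{Gaussian source}
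\[
X_n=aX_{n-1}+\sqrt{1-a^2}\,Z_n,\qquad 0<|a|<1,\quad Z_n\text{ i.i.d. }\mathcal N(0,1).
\]
Densities, integrals and entropies refer to counting measure in the first case and to Lebesgue measure in the second. The \emph{binary source} is the finite source $X_n=X_{n-1}\oplus Z_n$ with i.i.d.\ Bernoulli$(q)$ variables $Z_n$ and $0<q<1/2$. We call the Gaussian and binary sources \emph{symmetric}.

Sample $i$ is taken at time $S_i$, where $0=S_1\le S_2\le\cdots\le\infty$, and joins a single-server FIFO queue. It enters service at $G_i=\max\{S_i,D_{i-1}\}$ and is delivered at $D_i=G_i+Y_i$, where $D_0=0$. The service times $Y_i\in\{1,2,\ldots\}$ are i.i.d.\ with mean $m<\infty$ and are independent of the source. We write $Y,Y'$ for independent copies of $Y_1$.

The set $\Pi$ consists of all policies whose decisions at time $n$ are measurable functions of $X_0,\ldots,X_n$, the deliveries up to time $n$, and an independent random seed $\xi$. Sampling while the server is busy is allowed. Unlike \cite{SC18,SC19}, we do not require the inter-sampling times to be regenerative. At time $n$ the receiver holds
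\[
\bm W_n=\{(S_i,D_i,X_{S_i}):D_i\le n\},
\]
so it also knows that nothing else has arrived. The age is $\Delta_n=n-\max\{S_i:D_i\le n\}$, with $\Delta_n=n$ for $n<D_1$.

\section{The Information in Samples and Silence}
Put $H_\infty=H(X_0)$ and $r(k)=I(X_k;X_0)$. For a signal-agnostic policy, $I(X_n;\bm W_n)$ is the expectation of $r(\Delta_n)1_{\{n\ge D_1\}}$, which gives the objective of \cite{SC18}. For other policies we must follow the receiver's posterior between two deliveries.

Suppose that a sample of value $x$ is delivered at time $0$ after $y$ slots of service. Consider the chain $(X_t)_{t\ge-y}$ with $X_{-y}=x$. A \emph{waiting rule} is a possibly randomized stopping time $\tau\ge0$ of this chain with $\E[\tau]<\infty$. The next delivery occurs at time $\tau+Y$, where $Y$ is independent of the chain and of $\tau$. For $t\ge0$ define sub-probability densities $\nu_t,f_t$ by
\[
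\int_A\nu_t=\Pr[X_t\in A,\ \tau>t],\qquad \int_Af_t=\Pr[X_t\in A,\ \tau+Y>t].
\]
Write $|f|=\int f$, $s_t=|f_t|$, and $H(f)=-\int f\ln(f/|f|)$, with $H(0)=0$. The functional $H$ is concave and homogeneous, hence superadditive. Note that $\sum_ts_t=\E[\tau]+m$. The \emph{posteriors} of $\tau$ are the densities $f_t/s_t$, which we define to be $\mu$ when $s_t=0$. We use the convention $\nu_{-1}P=P^y(x,\cdot)$.

\begin{lemma}\label{lem:cycle}
A sequence $(\nu_t)$ comes from a waiting rule if and only if $0\le\nu_t\le\nu_{t-1}P$ for all $t\ge0$ and $\sum_t|\nu_t|<\infty$. In that case $X_\tau$ has density $\sum_t(\nu_{t-1}P-\nu_t)$, and
\begin{equation}\label{eq:f}
f_t=\Pr[Y>t]\,P^{y+t}(x,\cdot)+\sum_{k=1}^t\Pr[Y=k]\,\nu_{t-k}P^k .
\end{equation}
All posteriors are bounded by a constant that depends only on the source.
\end{lemma}
\begin{proof}
The density of $X_t$ on $\{\tau\ge t\}$ is $\nu_{t-1}P$. This gives necessity and the law of $X_\tau$. For sufficiency, continue at time $t$ with probability $\nu_t(X_t)/(\nu_{t-1}P)(X_t)$. Conditioning on $Y=k$ and using the Markov property at time $t-k$ gives \eqref{eq:f}. By \eqref{eq:f}, each posterior is a mixture of the uniformly bounded densities $P(z,\cdot)$.
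\end{proof}

For the symmetric sources, define the \emph{error} for $D_i\le n<D_{i+1}$ by $E_n=X_n-a^{n-S_i}X_{S_i}$ or $E_n=X_n\oplus X_{S_i}$, respectively. Passing to the error maps the chain started at $x$ to the chain started at $0$, and preserves entropies. Hence only $x=0$ needs to be studied for these sources.

\section{Online Sampling with Knowledge of the Source}
\subsection{Problem Formulation}
The signal-aware version of the problem in \cite{SC18} is
\begin{equation}\label{eq:PI}
\Iopt=\sup_{\pi\in\Pi}\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}I(X_n;\bm W_n).
\end{equation}
We write $\Iag$ for the signal-agnostic optimum found in \cite[Theorem~2]{SC18}. More generally, for a non-decreasing $p:\{0,1,\ldots\}\to\mathbb R$, we consider
\begin{equation}\label{eq:P}
\copt=\inf_{\pi\in\Pi}\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\big\{\E[p(\Delta_n)]+H(X_n|\bm W_n)\big\}.
\end{equation}
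If $p=0$, then $\Iopt=H_\infty-\copt$. We assume that the zero-wait policy $S_{i+1}=D_i$ has finite cost and beats never sampling again:
\begin{equation}\label{eq:A}
\beta_0:=H_\infty+\frac1m\E\Big[\sum_{t<Y'}\big(p(Y+t)-r(Y+t)\big)\Big]\;<\;\beta_\infty:=H_\infty+\lim_{k\to\infty}p(k)\le\infty .
\end{equation}
For $p=0$ this says only that $\E[r(Y)]>0$, which always holds for the symmetric sources.

\subsection{Optimal Online Sampling Policy}
Throughout, $v$ is a real function on the state space if the source is finite, and $v=0$ if it is Gaussian. For $\beta<\beta_\infty$ define
\begin{align}
J_\beta(x,y,\tau)&=\sum_{t\ge0}\ell_t,\qquad \ell_t=H(f_t)+(p(y+t)-\beta)s_t,\nonumber\\
V(x,y)&=\inf_\tau\{J_\beta(x,y,\tau)+\E[v(X_\tau)]\},\qquad (T_\beta v)(x)=\E[V(x,Y)].\label{eq:V}
\end{align}
Given a uniformly bounded sequence $b=(b_t)$ of probability densities, let
\begin{align}
c_t(z)&=\E\big[p(y+t+Y)-\ln b_{t+Y}(X_{t+Y})\,\big|\,X_t=z\big]+(Pv)(z)-v(z),\label{eq:c}\\
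\gamma_t(z)&=\inf_{\rho\ge1}\frac{\E\big[\sum_{j<\rho}c_{t+j}(X_{t+j})\,\big|\,X_t=z\big]}{\E[\rho\,|\,X_t=z]},\label{eq:gamma}
\end{align}
where $\rho$ ranges over bounded stopping times of $(X_{t+j})_{j\ge0}$. The functions $c_t$ are uniformly bounded below and may equal $+\infty$. We call $\gamma_t$ the \emph{index}.

\begin{theorem}\label{thm1}
Let the source be finite or Gaussian, let $p$ be non-decreasing, and assume \eqref{eq:A}.
\begin{itemize}
\item[(a)] There is exactly one $\beta<\beta_\infty$ for which $T_\beta v=v$ has a solution $v$, and $\beta=\copt$. For such $(\beta,v)$, the infimum in \eqref{eq:V} is finite and attained whenever $\Pr[Y=y]>0$.
\item[(b)] Choose a minimizer for each such $(x,y)$; for the Gaussian source, use translates of a minimizer for $x=0$. Let $b^{x,y}$ be its posteriors and $\gamma^{x,y}$ the resulting index. Then the policy
\begin{equation}\label{eq:policy}
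S_{i+1}=\min\big\{n\ge D_i:\ \gamma^{X_{S_i},Y_i}_{n-D_i}(X_n)\ge\beta\big\}
\end{equation}
is optimal for \eqref{eq:P}. Under this policy, the density of $X_n$ given $\bm W_n$ is $b^{X_{S_i},Y_i}_{n-D_i}$ when $D_i\le n<D_{i+1}$.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof}.\end{proof}

For a one-state source, $c_t=\E[p(y+t+Y)]$ is non-decreasing in $t$, so $\gamma_t=c_t$. Then \eqref{eq:policy} is the policy of \cite[Theorem~1]{SC18}. The choice $p=0$ leads to the next result.

\begin{theorem}\label{thm2}
Let the source be finite or Gaussian, with $\E[r(Y)]>0$, and take $p=0$ in Theorem~\ref{thm1}. It is optimal for \eqref{eq:PI} to sample at the first $n\ge D_i$ at which
\[
H_\infty-\gamma^{X_{S_i},Y_i}_{n-D_i}(X_n)\le\Iopt .
\]
For a symmetric source, one can take $v=0$ and choose the minimizers so that this policy is
\begin{equation}\label{eq:thr}
S_{i+1}=\min\{n\ge D_i:\ |E_n|\ge\theta(Y_i,n-D_i)\}
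\end{equation}
for a deterministic function $\theta$ with values in $[0,\infty]$. Further, any policy of the form \eqref{eq:thr} with a finite mean waiting time has average mutual information
\begin{equation}\label{eq:ratio}
\frac{\E\big[\sum_{t\ge0}\big(s_tH_\infty-H(f_t)\big)\big]}{m+\E[\tau]},
\end{equation}
where $x=0$ and the expectations include an average over $y$ with the law of $Y$.
\end{theorem}
\begin{proof}See Section~\ref{sec:thm2}.\end{proof}

To compare with \cite{SC18}, take a symmetric source and a receiver that ignores silence, so that $b_t=P^{y+t}(x,\cdot)$. The unconditional mean of $H_\infty-c_t(X_t)$ is then $\E[r(y+t+Y)]$. This is the conditional mutual information that \cite[Theorem~2]{SC18} compares with its threshold. The index \eqref{eq:gamma} differs in that it conditions on the current source value, uses the true posteriors, and looks several slots ahead.

Theorems~\ref{thm1} and~\ref{thm2} do not give a closed form in general: \eqref{eq:V} is a deterministic but non-convex minimization over $(\nu_t)$. The next two theorems give explicit answers for the two example sources of \cite{SC18}.

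\subsubsection{Binary Markov Source}
Let $h$ be the binary entropy function, $\lambda=1-2q$, and $q_k=(1-\lambda^k)/2$. Then $r(k)=\ln2-h(q_k)$. The \emph{send-on-change} policy is $S_{i+1}=\min\{n\ge D_i:X_n\ne X_{S_i}\}$.

\begin{theorem}\label{thm3}
Consider Problem \eqref{eq:PI} for the binary source.
\begin{itemize}
\item[(a)] If $Y=d$ is constant, then send-on-change is optimal for every $q\in(0,1/2)$, and
\begin{equation}\label{eq:closed}
\Iopt=\frac{\sum_{k=d}^{2d-1}r(k)+\bar\tau\,r(d)}{d+\bar\tau},\qquad \bar\tau=\frac{1+\lambda^d}{2q}.
\end{equation}
For $d\ge2$ this is strictly larger than $\Iag=\frac1d\sum_{k=d}^{2d-1}r(k)$.
\item[(b)] Let $Y$ be bounded with $\Pr[Y>1]>0$. There is $q^*>0$, depending only on the law of $Y$, such that send-on-change is optimal and $\Iopt>\Iag$ for all $q<q^*$. As $q\to0$,
\[
\Iopt=\ln2-h(\E[q_Y])-\tfrac12\E[Y(Y-1)]\,q^2\ln(1/q)+O(q^2).
\]
\item[(c)] If $\E[(1-q)^{-Y}]=\infty$, then send-on-change is not optimal.
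\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:thm3}.\end{proof}

In case (c), a long silence is better explained by a slow packet than by an unchanged source. It then pays to send a sample even though nothing has changed.

\subsubsection{Gaussian Markov Source}
Here $r(k)=-\frac12\ln(1-a^{2k})$, and the gain from watching the source is unbounded.

\begin{theorem}\label{thm4}
Fix $0<|a|<1$. As $m\to\infty$, uniformly over service time distributions with mean $m$,
\begin{equation}\label{eq:gauss}
\Iopt=(1+o(1))\,\frac{\E[a^{2Y}]}{1-a^2}\,\frac{\ln m}{m}.
\end{equation}
Consequently $\Iopt/\Iag=\Theta(\ln m)$. For constant service times, $\Iopt/\Iag=(2+o(1))\ln m$.
\end{theorem}
\begin{proof}See Section~\ref{sec:thm4}.\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{sec:proof}
We first solve the problem between two deliveries, then the equation $T_\beta v=v$, and finally compare with an arbitrary policy. The letter $C$ denotes a finite constant that may change from line to line.

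\subsection{Simplification of Problem \eqref{eq:V}}
For a symmetric source, call a function \emph{centered} if it is a non-increasing function of $|z|$. For a set $A$ of finite measure, let $A^*$ be the interval centered at $0$ of the same length. In the binary case, let $A^*$ be the initial segment of $\{0,1\}$ of the same size. Write $f\prec g$ if $g$ is centered, $|f|=|g|$, and $\int_Af\le\int_{A^*}g$ for all $A$. We need the following standard facts (cf.\ \cite{HMY,LM}) for bounded sub-probability densities of finite entropy.
\begin{itemize}
\item[(R1)] \emph{The relation $\prec$ is preserved by non-negative linear combinations.} This is immediate from the definition.
\item[(R2)] \emph{If $f\prec g$, then $fP\prec gP$.} In the binary case, $P$ multiplies $f(0)-f(1)$ by $1-2q>0$. In the Gaussian case, $P$ is a scaling, which preserves $\prec$, followed by convolution with a centered density $\phi$. Convolutions of centered functions are centered. If $f^*$ is the centered rearrangement of $f$, Riesz's inequality \cite[Theorem~3.7]{LL} gives $\int_Af*\phi\le\int f^*\,(\phi*1_{A^*})$. The right side is at most $\int g\,(\phi*1_{A^*})=\int_{A^*}g*\phi$, since $\phi*1_{A^*}$ is a mixture of indicators of centered intervals.
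\item[(R3)] \emph{If $f\prec g$ and $0\le f'\le f$, then $f'\prec g'$, where $g'\le g$ keeps the mass $|f'|$ of $g$ that is closest to $0$.} Indeed, $\int_Af'\le\min\{|f'|,\int_{A^*}g\}=\int_{A^*}g'$.
\item[(R4)] \emph{If $f\prec g$, then $H(f)\ge H(g)$.} For $c>0$ we have $\int(f-c)^+=\sup_A\int_A(f-c)\le\int(g-c)^+$, so $\int\min\{f,c\}\ge\int\min\{g,c\}$. Now use $-u\ln u=\int_0^B\min\{u,c\}\,dc/c-u(1+\ln B)$ for $0\le u\le B$.
\end{itemize}

\begin{lemma}\label{lem:rearr}
Let the source be symmetric and $x=0$. Every waiting rule can be replaced by one with the same distribution, for which all $\nu_t$ and $f_t$ are centered and no $H(f_t)$ is larger.
\end{lemma}
\begin{proof}
Starting from the centered density $P^y(0,\cdot)$, let $\tilde\nu_t$ keep the mass $|\nu_t|$ of $\tilde\nu_{t-1}P$ that is closest to $0$. By Lemma~\ref{lem:cycle}, this defines a waiting rule. By (R2), (R3) and induction, $\nu_t\prec\tilde\nu_t$. By \eqref{eq:f}, (R1) and (R2), $f_t\prec\tilde f_t$. Now apply (R4).
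\end{proof}

The next lemma says that silence cannot remain informative for long. Let $p_M=\min\{p,M\}$.

\begin{lemma}\label{lem:tail}
For each $\beta<\beta_\infty$ there are $\eta>0$, $k$ and $C$ such that, for all $x,y,\tau$ and $K\ge k$,
\begin{equation}\label{eq:tail}
\sum_{t\ge K}\ell_t\ge\eta\sum_{t\ge K}s_t-Cs_{K-k},\qquad J_\beta(x,y,\tau)\ge\eta\,\E[\tau]-C .
\end{equation}
The same constants work when $p$ is replaced by $p_M$ with $M\ge p(k)$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $\beta+2\eta<\beta_\infty$. By the Markov property, $f_t\le f_{t-k}P^k$ for $t\ge k$. Suppose that $s_t\ge(1-\delta)s_{t-k}>0$, where $0<\delta<1$. Then $b=f_t/s_t$ satisfies $(1-\delta)b\le gP^k$ for a probability density $g$.

For a finite source, this forces $b\to\mu$ uniformly as $k\to\infty$ and $\delta\to0$. For the Gaussian source, $gP^k$ is a mixture of translates of $\mathcal N(0,1-a^{2k})$. By (R1), (R3) and (R4), $H(b)$ is at least the entropy of this normal law conditioned on its central interval of mass $1-\delta$. That entropy tends to $H_\infty$. In both cases we can fix $k$ and $\delta$ so that $H(b)\ge H_\infty-\eta$ and $H_\infty+p(k)\ge\beta+2\eta$. Then $\ell_t\ge\eta s_t$.

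If instead $s_t<(1-\delta)s_{t-k}$, then $s_t\le(s_{t-k}-s_t)/\delta$. Since posteriors are bounded, $\ell_t\ge-Cs_t$ always holds. Hence $\ell_t\ge\eta s_t-C(s_{t-k}-s_t)$ for every $t\ge k$. Summing over $t\ge K$ gives the first bound. Taking $K=k$ and adding the first $k$ terms gives the second. We used $p$ only through $p(y+t)\ge p(0)$ and, for $t\ge k$, $p(y+t)\ge p(k)$. Both also hold for $p_M$.
\end{proof}

\subsection{Optimal Solution of \eqref{eq:V}}
In this subsection, $\beta<\beta_\infty$, $v$, $x$ and $y$ are arbitrary and fixed. Let $V_M$ be defined as $V$, with $p_M$ in place of $p$.

\begin{lemma}\label{lem:exist}
As $M\to\infty$, $V_M(x,y)\uparrow V(x,y)$. If $V(x,y)<\infty$, the infimum in \eqref{eq:V} is attained.
\end{lemma}
\begin{proof}
The numbers $V_M(x,y)$ increase to a limit $V^*\le V(x,y)$. We may assume $V^*<\infty$, and it suffices to find a rule of cost at most $V^*$. For large integers $M$, choose $\tau^M$ whose cost with penalty $p_M$ is at most $V_M(x,y)+1/M$. By \eqref{eq:tail}, the means $\E[\tau^M]$ are bounded, so $s^M_t\le C/(t+1)$.

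We have $0\le\nu_t^M\le P^{y+t}(x,\cdot)$. By weak compactness and a diagonal argument, there is a subsequence along which every $\nu^M_t$ converges, against bounded test functions, to some $\nu_t$. Since the transition density is bounded, $\nu_t^MP^j\to\nu_tP^j$ pointwise for $j\ge1$. The conditions of Lemma~\ref{lem:cycle} pass to the limit, the last one by Fatou's lemma. Thus $(\nu_t)$ comes from a waiting rule $\tau$.

By \eqref{eq:f}, $f^M_t\to f_t$ pointwise, and $f^M_t\le P^{y+t}(x,\cdot)$. As $|u\ln u|\le C\sqrt u$ on bounded intervals, dominated convergence gives $\ell^M_t\to\ell_t$ for each $t$. Since the $\tau^M$ are tight, $\E[v(X_{\tau^M})]\to\E[v(X_\tau)]$. The first bound in \eqref{eq:tail} now yields
\[
\sum_{t<K}\ell_t+\E[v(X_\tau)]\le V^*+\frac{C}{K-k+1}.
\]
Let $K\to\infty$.
\end{proof}

We next freeze the receiver. For a uniformly bounded sequence $b$ of probability densities, put
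\[
L_b(\tau)=\E\Big[\sum_{t<\tau+Y}\big(p(y+t)-\ln b_t(X_t)-\beta\big)+v(X_\tau)\Big].
\]
By Gibbs' inequality,
\begin{equation}\label{eq:gibbs}
L_b(\tau)\ge J_\beta(x,y,\tau)+\E[v(X_\tau)].
\end{equation}
When the right side is finite, equality holds if and only if $b_t=f_t/s_t$ whenever $s_t>0$. As in \cite{SC18,SPU}, split the sum into the slots $t<Y$ and the slots $t=j+Y$ with $0\le j<\tau$. Since $\E[v(X_\tau)-v(X_0)]=\E[\sum_{j<\tau}(Pv-v)(X_j)]$, the Markov property gives
\begin{equation}\label{eq:shift}
L_b(\tau)=L_b(0)+\E\Big[\sum_{j<\tau}\big(c_j(X_j)-\beta\big)\Big].
\end{equation}
All sums may be rearranged, because their terms are bounded below and $\E[\tau+Y]<\infty$.

\begin{lemma}\label{lem:index}
Let $V(x,y)<\infty$, and let $b$ be the posteriors of a minimizer $\tau^*$ of \eqref{eq:V}. Then $\tau^\circ=\min\{t\ge0:\gamma_t(X_t)\ge\beta\}$ is also a minimizer. Its posterior at time $t$ is $b_t$ whenever $\Pr[\tau^\circ+Y>t]>0$.
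\end{lemma}
\begin{proof}
By \eqref{eq:gibbs}, $\tau^*$ minimizes $L_b$, and $L_b(\tau^*)=V(x,y)$. Define
\begin{equation}\label{eq:w}
w_t^0=0,\qquad w_t^K=\min\{0,\ c_t-\beta+Pw^{K-1}_{t+1}\}.
\end{equation}
By backward induction, $w^K_t(z)$ is the least value of $\E[\sum_{j<\rho}(c_{t+j}(X_{t+j})-\beta)\,|\,X_t=z]$ over possibly randomized stopping times $0\le\rho\le K$, and a non-randomized one attains it. Hence $\gamma_t(z)\ge\beta$ if and only if $w_t^K(z)=0$ for all $K$.

Suppose that $\Pr[\tau^*=t,\ w^K_t(X_t)<0]>0$ for some $t$ and $K$. Continuing on this event with the optimal $K$-step rule would lower \eqref{eq:shift}, which is impossible. Thus $\tau^\circ\le\tau^*$ almost surely.

Since $w^K_{\tau^\circ}(X_{\tau^\circ})=0$, we have $L_b(\min\{\tau^*,\tau^\circ+K\})\ge L_b(\tau^\circ)$. The sum $\sum_{j<\tau^*}|c_j(X_j)-\beta|$ is integrable, so letting $K\to\infty$ gives $V(x,y)\ge L_b(\tau^\circ)$. Therefore $\tau^\circ$ is a minimizer, and \eqref{eq:gibbs} holds for it with equality.
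\end{proof}

\subsection{Solution of the Fixed-Point Equation}
\begin{lemma}\label{lem:fix}
There are $\beta\le\beta_0$ and $v$ with $T_\beta v=v$. For a symmetric source one can take $v=0$.
\end{lemma}
\begin{proof}
We first solve $T_\beta u=u+g(\beta)$, with a constant $g(\beta)$, for each $\beta<\beta_\infty$. Lemma~\ref{lem:tail}, the choice $\tau=0$, and $\beta_0<\infty$ show that
\begin{equation}\label{eq:Tbound}
\min u-C\le T_\beta u\le C+Qu,\qquad Q=\E[P^Y].
\end{equation}
For a symmetric source $T_\beta0$ is constant, so $u=0$ works.

For a finite source we use the vanishing discount method \cite{Put}. The map $T_\beta$ is monotone and commutes with adding constants. So for $0<\alpha<1$, the map $u\mapsto T_\beta(\alpha u)$ is a contraction in the supremum norm. Subtracting the minimum from its fixed point gives $u_\alpha$ and a constant $g_\alpha$ with $\min u_\alpha=0$ and $u_\alpha+g_\alpha=T_\beta(\alpha u_\alpha)$. By \eqref{eq:Tbound}, $-C\le g_\alpha\le C+\max u_\alpha$ and $u_\alpha\le2C+Qu_\alpha$. Since $P$ is irreducible and aperiodic, some power $Q^j$ has all entries at least $\omega>0$. Then
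\[
\max u_\alpha\le2jC+(1-\omega)\max u_\alpha .
\]
Thus $(u_\alpha,g_\alpha)$ is bounded, and any limit point as $\alpha\uparrow1$ is a solution.

In both cases $g(\beta)=\lim_j(T_\beta^j0)/j$, which equals $T_\beta0$ for a symmetric source. The map $T_\beta u$ is jointly concave in $(\beta,u)$ and monotone in $u$. Hence $g$ is concave and finite on $(-\infty,\beta_\infty)$, and therefore continuous. For very negative $\beta$ we have $\ell_t\ge s_t$ for all $t$, so $g(\beta)>0$. Finally, average the inequality $u(x)+g(\beta)\le\E[J_\beta(x,Y,0)]+(Qu)(x)$ over $x\sim\mu$. This gives $g(\beta)\le m(\beta_0-\beta)$, so $g(\beta_0)\le0$, and $g$ has a zero at some $\beta\le\beta_0$.
\end{proof}

\subsection{Comparison with an Arbitrary Policy}\label{sec:verify}
Let $\beta<\beta_\infty$ and $T_\beta v=v$. Then $V(x,y)<\infty$ whenever $\Pr[Y=y]>0$, so Lemmas~\ref{lem:exist} and~\ref{lem:index} apply. We show that no policy has average cost below $\beta$, and that \eqref{eq:policy} attains $\beta$. Together with Lemma~\ref{lem:fix}, this proves Theorem~\ref{thm1}, including the uniqueness of $\beta$. We use the fact that the expected maximum of $N$ members of a uniformly integrable family is $o(N)$. In particular, $Y^*=\max_{i\le N+1}Y_i$ satisfies $\E[Y^*]=o(N)$.

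\emph{Lower bound.} Fix $\epsilon>0$. By Lemma~\ref{lem:exist} and monotone convergence, there is $M$ such that $\E[V_M(x,Y)]\ge v(x)-\epsilon$ for all $x$. (Either there are finitely many $x$, or nothing depends on $x$.) Fix $\pi\in\Pi$ and $N\ge1$. Modify $\pi$ so that, from time $N$ on, it samples exactly when the server would otherwise be idle. This does not change the costs before time $N$.

Let $\mathcal F_i$ be generated by $\xi$, $Y_1,\ldots,Y_{i-1}$, $G_i$ and $X_0,\ldots,X_{G_i}$. Given $\xi$ and $Y_1,\ldots,Y_{i-1}$, the time $G_i$ is a stopping time of the source. So, given $\mathcal F_i$, the source after $G_i$ is a fresh chain started at $X_{G_i}$, and $Y_i,Y_{i+1}$ are independent of it and keep their law. Given also $Y_i$, the idle time $\tau_i=G_{i+1}-D_i\le N$ is a waiting rule and does not involve $Y_{i+1}$. A sample that is already queued corresponds to $\tau_i=0$.

Consider an aided receiver that is told $i$, $\mathcal F_i$ and $Y_i$ when $D_i\le n<D_{i+1}$, and nothing when $n<D_1$. It can reconstruct $\bm W_n$. If $U_n$ is the entropy of its posterior for $X_n$, then $H(X_n|\bm W_n)\ge\E[U_n]$. For $D_i\le n<D_{i+1}$, that posterior is the posterior of the rule $\tau_i$ at time $n-D_i$. Put
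\[
e_n=p_M(n-G_i)+U_n-\beta\quad\text{for }D_i\le n<D_{i+1},
\]
and $e_n=p_M(n)+H_\infty-\beta$ for $n<D_1$. Then $e_n\ge-C$. Since $G_i\ge S_i$, the cost of $\pi$ at time $n$ is at least $\beta+\E[e_n]$. By the definition of $V_M$,
\begin{equation}\label{eq:drift}
\E\Big[\sum_{n=D_i}^{D_{i+1}-1}e_n+v(X_{G_{i+1}})-v(X_{G_i})\,\Big|\,\mathcal F_i\Big]\ge-\epsilon .
\end{equation}
Let $\iota=\max\{i:G_i<N\}\le N$. As $\{i\le\iota\}\in\mathcal F_i$, we can sum \eqref{eq:drift} over $i\le\iota$. Adding the slots before $D_1$ gives
\begin{equation}\label{eq:sum}
\E\Big[\sum_{n<D_{\iota+1}}e_n\Big]\ge-\epsilon N-C.
\end{equation}

It remains to remove the slots $n\ge N$. We have $G_{\iota+1}=\max\{N,D_\iota\}$, so $N<D_{\iota+1}\le N+2Y^*$. The event $A_n=\{n<D_{\iota+1}\}$ is known to the aided receiver at time $n$: it says that no sample with $G_i\ge N$ has arrived. By Gibbs' inequality and the independence of $Y^*$ from the source,
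\[
\E[U_n1_{A_n}]\le\E[-1_{A_n}\ln\mu(X_n)]\le\E\big[|\ln\mu(X_0)|\big]\Pr[2Y^*>n-N].
\]
Since $p_M\le M$, the slots $n\ge N$ contribute at most $C\,\E[Y^*]=o(N)$ to \eqref{eq:sum}. Hence $\sum_{n<N}\E[e_n]\ge-\epsilon N-o(N)$. As $\epsilon$ is arbitrary, even the lower limit of the average cost of $\pi$ is at least $\beta$.

\emph{Achievability.} Under \eqref{eq:policy}, left unmodified, $G_i=S_i$. The aided posterior depends only on $(X_{S_i},Y_i,n-D_i)$, which is a function of $\bm W_n$. It is therefore the true posterior, and Lemma~\ref{lem:index} identifies it as claimed. Define $e_n$ with $p$ in place of $p_M$. Then the cost at time $n$ is exactly $\beta+\E[e_n]$, and the left side of \eqref{eq:drift} is $0$. The slots before $D_1$ have finite expected cost because $\beta_0<\infty$. Thus $\E[\sum_{n<D_{\iota+1}}e_n]\le C$.

By \eqref{eq:tail} and $\E[V(x,Y)]=v(x)$, the law of $\tau_i$ given $X_{S_i}=x$ has a finite mean. There are finitely many such laws, so the $\tau_i$ are uniformly integrable. Since $e_n\ge-C$ and $0<D_{\iota+1}-N\le2Y^*+\max_{i\le N}\tau_i$, we obtain $\sum_{n<N}\E[e_n]\le o(N)$. This completes the proof.\hfill$\square$

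\section{Proofs of Theorems~\ref{thm2}--\ref{thm4}}
In this section $p=0$.

\subsection{Proof of Theorem~\ref{thm2}}\label{sec:thm2}
\begin{lemma}\label{lem:thr}
For a symmetric source, $v=0$ and any $\beta<H_\infty$, the cost $J_\beta(0,y,\cdot)$ has a minimizer whose index rule is almost surely $\min\{t:|X_t|\ge\theta_t\}$, for some constants $\theta_t\in[0,\infty]$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:exist} and~\ref{lem:rearr}, there is a minimizer with centered posteriors. Then $-\ln b_t(z)$ is non-decreasing in $|z|$. The kernel $P$ preserves this property, because $\Pr[|X_1|>u\,|\,X_0=z]$ is non-decreasing in $|z|$ for every $u$. By \eqref{eq:c} and \eqref{eq:w}, all $c_t$ and $w_t^K$ have the property too. So $\{\gamma_t\ge\beta\}=\bigcap_K\{w^K_t=0\}$ equals $\{|z|\ge\theta_t\}$ up to a null set.
\end{proof}

The first claim of Theorem~\ref{thm2} is Theorem~\ref{thm1} with $\Iopt=H_\infty-\beta$. The second follows from Lemmas~\ref{lem:fix} and~\ref{lem:thr}.

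For \eqref{eq:ratio}, take any policy \eqref{eq:thr} with finite mean waiting time. Its densities $\nu_t$ are obtained by cutting off tails, so by induction and (R1)--(R2) its posteriors satisfy $\mu\prec f_t/s_t$. By (R4), their entropies are bounded above by $H_\infty$; they are also bounded below. Let $\beta$ be $H_\infty$ minus the ratio \eqref{eq:ratio}, so that $\E[J_\beta(0,Y,\tau)]=0$. In the achievability argument above, the left side of \eqref{eq:drift} is again $0$, and now $|e_n|\le C$. Hence $|\sum_{n<N}\E[e_n]|=o(N)$, which proves \eqref{eq:ratio}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm3}}\label{sec:thm3}
Take $x=0$ and $v=0$. For the send-on-change rule $\tau_c=\min\{t\ge0:X_t=1\}$, the density $\nu_t$ is a mass $u_t=(1-q_y)(1-q)^t$ at $0$. By \eqref{eq:f},
\begin{equation}\label{eq:soc}
s_t=\Pr[Y>t]+\sum_{k=1}^t\Pr[Y=k]u_{t-k},\qquad
f_t(1)=\Pr[Y>t]q_{y+t}+\sum_{k=1}^t\Pr[Y=k]u_{t-k}q_k .
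\end{equation}
Let $\beta<\ln2$ be the average conditional entropy of send-on-change, and write $J(\tau)=J_\beta(0,y,\tau)$. By \eqref{eq:ratio}, $J(\tau_c)$ averages to $0$ over $y$. If $\tau_c$ minimizes $J$ for every $y$ in the support of $Y$, then $T_\beta0=0$, and send-on-change is optimal by Theorem~\ref{thm1}(a).

\emph{(a)} By Lemma~\ref{lem:rearr}, we may assume $\delta_j:=\nu_j(0)-\nu_j(1)\ge0$. Then $\nu_j$ is a mass $\delta_j$ at $0$ plus $(|\nu_j|-\delta_j)\mu$. We have $f_t=P^{d+t}(0,\cdot)$ for $t<d$, and $f_{d+j}=\nu_jP^d$. Superadditivity of $H$ gives
\begin{equation}\label{eq:const}
J(\tau)\ge\sum_{k=d}^{2d-1}(h(q_k)-\beta)-(\beta-h(q_d))\sum_j\delta_j+(\ln2-\beta)\sum_j(|\nu_j|-\delta_j).
\end{equation}
By \eqref{eq:soc}, $\beta\ge h(q_d)$. Removing mass changes the difference between the two states by at most that mass. So $\delta_0\le\lambda^d+\Pr[\tau=0]$, and $\delta_j\le\lambda\delta_{j-1}+\Pr[\tau=j]$ for $j\ge1$. Summing gives $\sum_j\delta_j\le(1+\lambda^d)/(1-\lambda)=\bar\tau$.

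The rule $\tau_c$ attains equality in \eqref{eq:const}, with $\delta_j=|\nu_j|$ and $\sum_j\delta_j=\bar\tau$. It is therefore a minimizer, and \eqref{eq:ratio} gives \eqref{eq:closed}. For constant service times, the signal-agnostic optimum is attained by zero-wait sampling: a waiting slot contributes at most $r(2d)$, which is below the zero-wait average. The strict inequality follows because $r$ is strictly decreasing.

\emph{(b)} Let $B$ be the largest value of $Y$. Put $\bar q=\E[q_Y]$, $\Lambda=\ln(1/q)$ and $\sigma=\E[Y(Y-1)]/2>0$. Constants in $O(\cdot)$ depend only on the law of $Y$.

\emph{Step 1: The value of $\beta$.} By \eqref{eq:soc}, $\varepsilon_t=f_t(1)/s_t$ lies in $[q,2Bq]$, and $\varepsilon_t=\bar q+O(q^2)$ for $t\ge B$. Since $\sum_ts_t=1/q+O(1)$, we get $\sum_ts_t|\varepsilon_t-\bar q|=O(q)$. Also by \eqref{eq:soc},
\[
\sum_ts_t(\varepsilon_t-\bar q)=\sum_t\Pr[Y>t](q_{y+t}-\bar q).
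\]
As $q_k=kq+O(q^2)$ for $k\le2B$, the average of this over $y$ is $\sigma q+O(q^2)$. On $[q,2Bq]$ we have $h'=\Lambda+O(1)$. The mean value theorem and \eqref{eq:ratio} therefore give
\begin{equation}\label{eq:beta}
\beta=h(\bar q)+\sigma q^2\Lambda+O(q^2).
\end{equation}

By Lemmas~\ref{lem:index} and~\ref{lem:thr}, $J$ has a minimizer $\tau$ with thresholds $\theta_t\in\{0,1,\infty\}$. Since $|\ell_t|\le s_t\ln2$, we have $J(\min\{\tau,K\})\to J(\tau)$. So it suffices to prove $J(\tau)>J(\tau_c)$ for every threshold rule $\tau$ whose first zero threshold occurs at a finite time $K$.

\emph{Step 2: Waiting in error does not help.} Suppose that $j<K$ is the last time with $\theta_j=\infty$. Let $\tau'$ be the rule with $\theta_j$ changed to $1$, and let $b$ be the posteriors of $\tau$. They are centered, so $c_j(1)\ge(1-\bar q)\ln2\ge\frac12\ln2$. Moreover, all $c_t$ are non-negative.

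The two rules differ only on $A=\{\tau\ge j,\ X_j=1\}$. On $A$, the rule $\tau$ waits in slot $j$, and waits in a later slot $t$ only if $X_{j+1}=\cdots=X_t=0$. The expected number of these later slots is at most $\sum_{i\ge0}q(1-q)^i=1$. By \eqref{eq:gibbs} and \eqref{eq:shift},
\[
J(\tau)-J(\tau')\ge L_b(\tau)-L_b(\tau')\ge\Pr[A]\big(\tfrac12\ln2-2\beta\big)\ge0
\]
for small $q$. Repeating this step gives $J(\tau)\ge J(\tau_K)$, where $\tau_K=\min\{\tau_c,K\}$.

\emph{Step 3: Sampling without a change does not help.} Let $b_t$ be the posterior of $\tau_K$ for $t<K+B$. For $t\ge K+B$ the rule $\tau_K$ has $s_t=0$, and we set $b_t(1)=\bar q$. Then $L_b(\tau_K)=J(\tau_K)$, and $b_t(1)\in[q,2Bq]$ for all $t$ by \eqref{eq:f}. Hence $c_t(0)\le\bar q\Lambda+O(q)\le h(\bar q)+O(q)$ for all $t$, and $c_t(0)=h(\bar q)$ for $t\ge K+B$. By \eqref{eq:gibbs}, \eqref{eq:shift} and \eqref{eq:beta},
\[
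J(\tau_c)-J(\tau_K)\le\sum_{t\ge K}u_t(c_t(0)-\beta)\le u_K\Big(O(q)-\frac{\beta-h(\bar q)}q\Big)=u_K\big(O(q)-\sigma q\Lambda\big).
\]
This is negative for small $q$, uniformly in $K$ and $y\le B$.

So send-on-change is optimal, and \eqref{eq:beta} gives the expansion. The policy of \cite[Theorem~2]{SC18} waits for a finite deterministic time for each $y$. It is thus among the rules just shown to be strictly worse, and $\Iopt>\Iag$.

\emph{(c)} Since $\lambda\le1-q$, \eqref{eq:soc} gives
\[
0\le f_t(0)-f_t(1)\le(1-q)^t,\qquad s_t\ge\tfrac12(1-q)^t\,\E\big[(1-q)^{-Y}1_{\{Y\le t\}}\big].
\]
So the posteriors $b_t$ of $\tau_c$ tend to the uniform law, and $c_t(0)\to\ln2>\beta$. For large $K$, \eqref{eq:gibbs} and \eqref{eq:shift} give $J(\tau_K)\le L_b(\tau_K)<L_b(\tau_c)=J(\tau_c)$. By \eqref{eq:ratio}, using $\tau_K$ for one value $y$ in the support of $Y$ strictly improves on send-on-change.\hfill$\square$

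\subsection{Proof of Theorem~\ref{thm4}}\label{sec:thm4}
Take $x=0$. Let $\Gamma=\E[a^{2Y}]/(1-a^2)$ and $\Psi(f)=|f|H_\infty-H(f)$. By Theorem~\ref{thm2}, $\Iopt$ is the maximum of $\E[\sum_t\Psi(f_t)]/(m+\E[\tau])$ over threshold rules. The functional $\Psi$ is subadditive and homogeneous, and
\begin{equation}\label{eq:psi}
\Psi(f)\ge\frac12\int(1-z^2)f(z)\,dz,\qquad \Psi(fP)\le a^2\Psi(f).
\end{equation}
The first bound is Gibbs' inequality. The second follows, by concavity of the logarithm, from the entropy power inequality \cite[Theorem~17.7.3]{CT}: for independent $X$ and $Z$ with densities,
\[
e^{2H(aX+\sqrt{1-a^2}Z)}\ge a^2e^{2H(X)}+(1-a^2)e^{2H(Z)}.
\]
Fix $0<\epsilon<1$. Constants below depend only on $a$ and $\epsilon$.

\emph{Lower bound.} We have $\E[X_{t+1}^2-X_t^2\,|\,X_t]=(1-a^2)(1-X_t^2)$. Also $\E[X_K^21_{\{\tau>K\}}]\to0$, since the fourth moments of $X_K$ are bounded. Optional stopping at $\min\{\tau,K\}$ shows that, for every waiting rule, $\sum_j\int z^2\nu_j<\infty$ and
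\[
(1-a^2)\sum_j\int(1-z^2)\nu_j=\E[X_\tau^2]-\E[X_0^2].
\]
The kernel $P^k$ multiplies the function $1-z^2$ by $a^{2k}$. Hence \eqref{eq:f} and \eqref{eq:psi} give
\[
\sum_t\Psi(f_t)\ge\tfrac12\Gamma\big(\E[X_\tau^2]-1\big).
\]
Use the constant threshold $\theta=\sqrt{2(1-\epsilon)\ln m}$, so that $X_\tau^2\ge\theta^2$. Fix $k$ with $a^{2k}\le\epsilon/2$. From any state, $|X|\ge\theta$ holds $k$ slots later with probability at least
\[
\Pr[|\mathcal N(0,1-\epsilon/2)|\ge\theta]=m^{-(1-\epsilon)/(1-\epsilon/2)-o(1)}.
\]
Thus $\E[\tau]=o(m)$, and $\Iopt\ge(1-\epsilon-o(1))\,\Gamma\ln m/m$.

\emph{Upper bound.} By \eqref{eq:f}, subadditivity and \eqref{eq:psi},
\begin{equation}\label{eq:up1}
\sum_t\Psi(f_t)\le\sum_tr(y+t)+\E[a^{2Y}]\sum_j\Psi(\nu_j).
\end{equation}
Let $\kappa_j=\nu_{j-1}P-\nu_j$ be the density of $X_j$ on $\{\tau=j\}$. Learning a binary variable lowers an entropy by at most the entropy of that variable. Hence
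\[
\Psi(\nu_j)+\Psi(\kappa_j)\le\Psi(\nu_{j-1}P)+\Pr[\tau\ge j]\,h\big(\Pr[\tau=j\,|\,\tau\ge j]\big).
\]
The last terms sum to the discrete entropy $H(\tau)$. Sum over $j\le K$, using $\Psi(\nu_{-1}P)=r(y)\le r(1)$ and \eqref{eq:psi}:
\[
(1-a^2)\sum_{j<K}\Psi(\nu_j)\le r(1)+H(\tau)-\Psi(\nu_K)-\sum_{j\le K}\Psi(\kappa_j).
\]
Here $-\Psi(\nu_K)\le\frac12\int z^2\nu_K\to0$. Since the normal law maximizes entropy for a given second moment, Jensen's inequality gives $-\sum_{j\le K}\Psi(\kappa_j)\le\frac12\Pr[\tau\le K]\ln\E[X_\tau^2\,|\,\tau\le K]$. Therefore
\begin{equation}\label{eq:up2}
(1-a^2)\sum_j\Psi(\nu_j)\le r(1)+H(\tau)+\tfrac12\ln\E[X_\tau^2].
\end{equation}

Next, $\kappa_j\le P^{y+j}(0,\cdot)\le C\mu$. When $|\kappa_j|>0$, Jensen's inequality gives
\[
\exp\big(\E[X_\tau^2\,|\,\tau=j]/4\big)\le\frac{C}{|\kappa_j|}\int e^{z^2/4}\mu=\frac{C\sqrt2}{|\kappa_j|}.
\]
So $\E[X_\tau^2]\le4H(\tau)+C$. Also $H(\tau)\le1+\ln(1+\E[\tau])$, by comparison with the geometric law. The right side of \eqref{eq:up2} is thus at most $(1+\epsilon)\ln(1+\E[\tau])+C$. Finally, $r(k)\le a^{2k}/(2(1-a^2))$ gives
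\begin{equation}\label{eq:R}
\E\Big[\sum_tr(Y+t)\Big]\le\frac{\Gamma}{2(1-a^2)}.
\end{equation}
Average \eqref{eq:up1} over $y$, and let $\zeta$ be the overall mean waiting time. By concavity of the logarithm, for $m\ge e$,
\[
\Iopt\le\Gamma\sup_{\zeta\ge0}\frac{(1+\epsilon)\ln(m+\zeta)+C}{m+\zeta}\le\Gamma\,\frac{(1+\epsilon)\ln m+C}{m}.
\]
Since $\epsilon$ is arbitrary, \eqref{eq:gauss} follows.

\emph{Comparison with $\Iag$.} The zero-wait policy shows that $\Iag\ge\E[r(Y)]/m\ge(1-a^2)\Gamma/(2m)$. The policy of \cite{SC18} has deterministic waiting times given $y$, so \eqref{eq:ratio} and \eqref{eq:R} give $\Iag\le\Gamma/(2(1-a^2)m)$. Hence $\Iopt/\Iag=\Theta(\ln m)$. If $Y=m$ is constant, then $\Iag=\frac1m\sum_{k=m}^{2m-1}r(k)=(1+o(1))\Gamma/(2m)$, which gives the constant $2$.\hfill$\square$

\section{Numerical Results}
The table evaluates Theorem~\ref{thm3}(a) for the constant service time $d=6$. The values are in nats.
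\begin{center}
\begin{tabular}{c|ccc}
$q$ & $\Iag$ & $\Iopt$ & Gain\\\hline
$0.01$ & $0.4192$ & $0.4710$ & $12\%$\\
$0.05$ & $0.0922$ & $0.1328$ & $44\%$\\
$0.10$ & $0.0149$ & $0.0251$ & $68\%$
\end{tabular}
\end{center}
The optimal policy also takes fewer samples. At $q=0.05$ it samples once every $21.3$ slots on average, while the signal-agnostic optimum samples every $6$ slots.

\section{Conclusion}
For finite and Gaussian Markov sources, and under condition \eqref{eq:A}, the threshold principle of \cite{SC18} extends to all causal samplers. The conditional mutual information is replaced by an index built from the receiver's true posteriors, and the threshold remains the optimal value. We obtained exact solutions for the binary source in two regimes, and a sharp logarithmic gain for the Gaussian source. An efficient algorithm for \eqref{eq:V} in general, other infinite state spaces, and sampling rate constraints are not treated here.

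\end{document}
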